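# Identifiability of General-response Cognitive Diagnostic Models: Beyond Two Identity Submatrices

Claude

*Autonomous unpublished manuscript*

## Abstract

General-response cognitive diagnostic models (CDMs) relate $K$ binary skills to item responses with unspecified distributions. Lee and Gu (2024) proved their strict identifiability when the $\mathbf Q$-matrix contains two identity submatrices and the remaining items distinguish all skill profiles. This takes at least $2K+1$ items. We prove a theorem that contains theirs and uses one identity submatrix, with conditions on the remaining items and on likelihood ratios. Throughout, $\mathbf Q$ is known, all profiles have positive probability, and competing models are nonparametric. The theorem yields necessary and sufficient conditions for three model classes. In addition to one identity submatrix, these conditions are:

- two items per skill, for Normal-type responses with skill-independent variances in which every required skill has an effect;
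- three items per skill, for Poisson responses whose mean is strictly highest for capable students;
- three items per skill and distinct columns outside the identity submatrix, for responses with bounded likelihood ratios whose capable distribution is not a linear combination of the incapable ones.

The shortest such tests have $K+1$, $K+2$, and about $K+\log_2K$ items. For Normal-type responses with distinct means that are highest at full mastery and lowest at no mastery, we give an exact criterion for every $\mathbf Q$-matrix. We also show that the classical DINA conditions do not suffice for all monotone binary CDMs.

**Keywords:** Cognitive diagnostic model; General responses; Identifiability; Likelihood ratio; Nonparametric mixture; $\mathbf Q$-matrix.

## 1 Introduction

Cognitive diagnostic models (CDMs) describe a student by a vector of binary skills, also called attributes. A binary $\mathbf Q$-matrix records which attributes each test item measures. Although CDMs were designed for right-or-wrong answers, they are now also fitted to response times and counts. Lee and Gu (2024) unified these uses in the general-response CDM, where the response distributions are arbitrary apart from the $\mathbf Q$-matrix constraints.

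A diagnosis is meaningful only if the distribution of the responses determines the model. For the binary DINA model, Gu and Xu (2019) found the exact requirement: one identity submatrix, three items per attribute, and distinct columns in the rest of $\mathbf Q$. Sufficient conditions for more flexible binary CDMs appear in Xu (2017), Gu and Xu (2020), and Culpepper (2023). Lin and Xu (2026) treat binary Boolean models without single-attribute items, where the profile proportions are recovered only in groups.

For general responses, the main theorem of Lee and Gu (2024) requires two identity submatrices and at least one more item. Lee and Gu (2025) replace the identity submatrices by triangular ones, assuming that each item distinguishes all configurations of its attributes. Zhang et al. (2026) obtain generic identifiability of parametric models from two blocks with unit diagonals. All three results rest on Kruskal's theorem (Kruskal, 1977; Allman et al., 2009). All need at least $2K+1$ items, whatever the response type. Lee and Gu (2024) ask for weaker conditions for submodels and for necessary conditions.

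This paper makes the following contributions, all for a known $\mathbf Q$-matrix and positive profile proportions. *First*, we prove an identifiability theorem with one identity submatrix that contains the theorem of Lee and Gu (2024). When two identity submatrices are present, we also find the exact condition for arbitrary response distributions.

*Second*, we give conditions that are sufficient under a linear separation assumption, and are also necessary for DINA models with any response type. They depend on which likelihood ratios are bounded. As a result, $K+1$ items can suffice for continuous responses and $K+2$ for counts.

*Third*, for Normal-type responses with skill-independent variances and distinct, suitably ordered means, we characterize identifiability for every $\mathbf Q$-matrix. This covers a TIMSS design with no single-attribute item.

*Fourth*, we construct a monotone binary CDM that meets the DINA conditions but is not identifiable. The separation assumption therefore cannot simply be dropped.

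Section 2 sets up the model, and Section 3 states the results and compares them with earlier work. Section 4 treats the TIMSS design, and Section 5 discusses limitations. The Supplementary Material at the end contains all proofs.

## 2 General-response Cognitive Diagnostic Models

### 2.1 General Model Setup

Write $[M]=\{1,\dots,M\}$. Let $\mathbf A\in\{0,1\}^K$ be the attribute profile, and let $\mathbf Y=(Y_1,\dots,Y_J)$ collect the responses, each in its own measurable space. Given $\mathbf Q=(q_{jk})\in\{0,1\}^{J\times K}$, put
$$\mathrm{pa}(j)=\{k:q_{jk}=1\},\qquad \mathrm{ch}(k)=\{j:q_{jk}=1\}.$$

**Definition 1** (General-response CDM; Lee and Gu, 2024). The law of $\mathbf Y$ is
$$T=\sum_{\alpha\in\{0,1\}^K}p_\alpha\bigotimes_{j=1}^JP_{j,\alpha},\qquad p_\alpha>0,\quad\sum_\alpha p_\alpha=1. \tag{1}$$
Each probability measure $P_{j,\alpha}$ depends on $\alpha$ only through $\alpha_{\mathrm{pa}(j)}$, and is not constant in $\alpha$ if $\mathrm{pa}(j)\neq\emptyset$.

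Let $\oplus$ denote addition modulo two, and let $e_k$ be the $k$th unit vector. Attribute $k$ *influences* item $j$ at $\alpha$ if $P_{j,\alpha}\ne P_{j,\alpha\oplus e_k}$. We omit "at $\alpha$" when this holds for some $\alpha$. For a set $I$ of items, write $P_{I,\alpha}=\bigotimes_{j\in I}P_{j,\alpha}$, with the empty product equal to one.

An item is *pure* if it measures exactly one attribute. The matrix $\mathbf Q$ is *complete* if every attribute has a pure item. In that case we order the items so that
$$\mathbf Q=[\mathbf I_K,\mathbf Q^{*\top}]^\top .$$
We call item $k\le K$ the *anchor* of attribute $k$ and write $P_{k,0},P_{k,1}$ for its two distributions. The other items measuring $k$ form the set $C_k=\mathrm{ch}(k)\setminus\{k\}$.

### 2.2 Likelihood Ratios and Separated Items

Write $P\lesssim P'$ if $P\le cP'$ for some finite $c$. Equivalently, the likelihood ratio $dP/dP'$ exists and is bounded.

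**Definition 2** (Two-sided pair). The pair $(P,P')$ is *two-sided* if $P\not\lesssim P'$ and $P'\not\lesssim P$. A pure item is two-sided if its two distributions form such a pair.

This property is known as purity (Janzing et al., 2011) or mutual irreducibility (Scott et al., 2013).

A profile is *capable* of item $j$ if it masters all of $\mathrm{pa}(j)$. All capable profiles share the distribution $H_j=P_{j,\mathbf 1}$.

**Definition 3** (Separated item). Item $j$ is *separated* if $H_j$ is not a linear combination of the distributions of the incapable profiles.

**Example 1** (DINA). In a DINA model, all incapable profiles share one distribution $G_j\ne H_j$. Two distinct probability measures are linearly independent, so every item is separated, whatever the response type.

**Example 2** (Normal-type items). Call item $j$ *Normal-type* if, given $\mathbf A=\alpha$, a fixed strictly monotone transformation of $Y_j$ is $N(\mu_{j,\alpha},\sigma_j^2)$, with $\sigma_j$ free of $\alpha$. This includes lognormal and logistic-Normal items. The log-likelihood ratio is linear in the transformed response, so any two distinct distributions of the item are two-sided.

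**Example 3** (Count items). Suppose item $j$ is Poisson, or negative binomial with a success probability free of $\alpha$. Suppose also that its capable mean exceeds every incapable mean. Then $G(\{y\})/H_j(\{y\})\to0$ as $y\to\infty$ for every incapable distribution $G$. Hence the item is separated, $G\lesssim H_j$, and $H_j\not\lesssim G$.

## 3 Identifiability of General-response CDMs

### 3.1 Strict Identifiability with One Identity Submatrix

We use the identifiability notion of Lee and Gu (2024), stated for one parameter at a time.

**Definition 4** (Strict identifiability). The parameter $(\mathbf p,\{P_{j,\alpha}\})$ is *identifiable* if every general-response CDM $(\bar{\mathbf p},\{\bar P_{j,\alpha}\})$ with the same $\mathbf Q$ and the same law (1) equals it up to sign flips. This means that, for some $s\in\{0,1\}^K$,
$$\bar p_{\alpha\oplus s}=p_\alpha,\qquad \bar P_{j,\alpha\oplus s}=P_{j,\alpha}\qquad\text{for all }j,\alpha.$$
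A class of parameters is *strictly identifiable* if all its members are identifiable.

All distributional assumptions below concern the true parameter only. The competing model need not be parametric, monotone, or separated. Our necessity statements also refer to this nonparametric competitor.

The theorem of Lee and Gu (2024) gives identifiability under the following two conditions.

**A.** After reordering the items, the first $2K$ rows of $\mathbf Q$ are two copies of $\mathbf I_K$.

**B.** For all $\alpha\ne\alpha'$, some $j>2K$ has $P_{j,\alpha}\neq P_{j,\alpha'}$.

Our main theorem identifies the attributes one block at a time. Consider an ordered partition of $[K]$ into blocks. For a block $D$, let $D^-$ and $D^+$ be the unions of the earlier and later blocks. Let $I(D)$ be the set of items $j>K$ that measure no attribute in $D$.

**Theorem 1.** *Let $\mathbf Q$ be complete. Suppose that $[K]$ has an ordered partition in which, for every block $D$, some profile $a=a(D)$ satisfies condition S and at least one of R1–R3.*

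**S.** *$P_{I(D),a}$ is not in the linear span of $\{P_{I(D),\alpha}:\alpha_{D^-}=a_{D^-},\ \alpha_{D^+}\ne a_{D^+}\}$.*

**R1.** *$D=\{k\}$, and $k$ influences at least two items $j>K$ at $a$.*

**R2.** *For every $k\in D$, anchor $k$ is two-sided, and $(P_{j,\alpha},P_{j,\alpha\oplus e_k})$ is two-sided for some $j>K$ and some $\alpha$ that agrees with $a$ outside $D$.*

**R3.** *$P_{k,a_k}\not\lesssim P_{k,1-a_k}$ for every $k\in D$, and at least two items $j>K$ satisfy*
$$P_{j,a}\notin\operatorname{span}\{P_{j,\alpha}:\alpha\neq a,\ \alpha\text{ agrees with }a\text{ outside }D\}.$$

*Then $(\mathbf p,\{P_{j,\alpha}\})$ is identifiable for every positive $\mathbf p$.*

Condition S is vacuous for the last block, and hence for the one-block partition $D=[K]$.

**Corollary 1.** *Conditions A and B imply the hypotheses of Theorem 1.*

The idea of the proof is as follows. The anchors reduce any competing model to one unknown $2\times2$ matrix per attribute. Condition S then lets us hold all attributes outside a block fixed, in both models at once. Within the block, R1 uses local independence, R2 uses nonnegativity of the competing distributions, and R3 uses both. Rank arguments ignore nonnegativity, which is why they give the same conditions for all response types.

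Several ingredients have precedents. Inverting anchor distributions is used by Halpern et al. (2015). Selecting latent classes by signed functions of the responses underlies Xu and Zhang (2016) and Xu (2017). For $K=1$, R1 is the classical three-measurement result (Hall and Zhou, 2003; Allman et al., 2009), and R2 is the known two-measurement result under purity or tail restrictions (Janzing et al., 2011; Jochmans et al., 2017). Theorem 1 handles many dependent attributes that share the same one or two additional items.

Under condition A, we can replace B by an exact condition, with no assumption on the response type.

**Proposition 1.** *Assume condition A. The parameter is identifiable if and only if, for every $k$, at least one of the following holds:*

1. *$A_k$ is not independent of $(\mathbf A_{-k},Y_{2K+1},\dots,Y_J)$;*
2. *items $k$ and $K+k$ are both two-sided.*

The first alternative extends the "blessing of dependence" that Gu (2025) proved for categorical pure items. The second cannot occur for finitely many categories with positive probabilities.

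### 3.2 Necessary and Sufficient Conditions on the Q-matrix

For separated items, Theorem 1 gives conditions that are easy to check.

**C1.** $\mathbf Q$ is complete.

**C2.** Every $C_k$ is nonempty. If $C_k=\{j\}$, then anchor $k$ and the pair $(P_{j,\mathbf 1-e_k},H_j)$ are both two-sided.

**C3.** If $C_k=C_l$ for some $l\ne k$, then $P_{k,1}\not\lesssim P_{k,0}$.

**Theorem 2.** *Suppose that all items are separated. Their response types may differ.*

(a) *If C1–C3 hold, the parameter is identifiable for every positive $\mathbf p$.*

(b) *If the model is a DINA model and one of C1–C3 fails, the parameter is not identifiable at the uniform $\mathbf p$.*

*Thus, for a DINA model with any given response distributions, C1–C3 are necessary and sufficient for identifiability at all positive $\mathbf p$.*

The next corollary specializes the conditions to three classes.

- $\mathcal N$: all models with Normal-type items in which $k$ influences $j$ whenever $q_{jk}=1$.
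- $\mathcal P$: all models with count items as in Example 3.
- $\mathcal B$: all models, on given nontrivial sample spaces, with separated items and $P_{j,\alpha}\lesssim P_{j,\alpha'}$ for all $j,\alpha,\alpha'$.

The classes $\mathcal N$ and $\mathcal P$ include conjunctive, additive, and all-effect models. The class $\mathcal B$ includes the binary DINA model with success probabilities in $(0,1)$.

**Corollary 2.** *Each class is strictly identifiable if and only if $\mathbf Q$ is complete and satisfies the condition in its row.*

| Class | Condition | Smallest possible $J$ |
|---|---|---|
| $\mathcal N$ | every attribute is measured by at least two items | $K+1$ |
| $\mathcal P$ | every attribute is measured by at least three items | $K+2$ |
| $\mathcal B$ | every attribute is measured by at least three items, and the columns of $\mathbf Q^*$ are distinct | $K+\min\{m:2^m-m-1\ge K\}$ |

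For instance, $\mathbf I_K$ and a single item measuring all attributes identify every model in $\mathcal N$. The last row has the same form as the condition of Gu and Xu (2019), who compare binary DINA models with one another. The first two rows show that their three-item and distinct-column requirements depend on the response type.

**Remark 1.** The variance assumption in $\mathcal N$ matters. Consider a Normal DINA model with unequal capable and incapable variances. By Theorem 2, it follows the second row if every item has the larger variance in its capable class. It follows the third row if every item has the smaller variance there.

One might hope to replace separation by the usual monotonicity assumption for binary responses. This is impossible in general.

**Theorem 3.** *Let $K=54$ and $\mathbf Q^*=\mathbf 1\mathbf 1^\top-\mathbf I_K$, so that C1–C3 hold. There are two binary-response CDMs with this $\mathbf Q$-matrix that have the same law and are not related by sign flips. In both, each item has at most three distinct success probabilities. These lie in $(0,1)$, are nondecreasing in every attribute, and are strictly largest for capable profiles.*

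We have not tried to minimize $K$. The example shows that the DINA conditions can fail to give identifiability once items have a third success probability.

### 3.3 Exact Criteria for Normal-type Responses

For Normal-type items we can decide identifiability at individual parameters. Part (a) allows arbitrary means, and part (b) allows an arbitrary $\mathbf Q$-matrix.

**Theorem 4.** *Suppose that all items are Normal-type, and fix any positive $\mathbf p$.*

(a) *Let $\mathbf Q$ be complete. The parameter is identifiable if and only if every attribute influences at least one item other than its anchor.*

(b) *Suppose that, for each item $j$, the means of the $2^{|\mathrm{pa}(j)|}$ configurations are distinct, with the largest at the all-one configuration and the smallest at the all-zero configuration. The parameter is identifiable if and only if*
$$|\mathrm{ch}(k)|\ge2\ \text{ for all }k,\qquad \mathrm{ch}(k)\not\subseteq\mathrm{ch}(l)\ \text{ for all }k\ne l. \tag{2}$$

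The second requirement in (2) is the subset condition used by Kivva et al. (2021) and Lee and Gu (2025). The latter prove its necessity in their setting. Their sufficient condition adds two triangular blocks and a third item for each attribute. For the responses in part (b) and a known $\mathbf Q$, two items per attribute can replace these additions. Their theorem applies to other response distributions and also recovers $\mathbf Q$, so it is not a special case of ours.

## 4 Application to the TIMSS 2019 Design

Lee and Gu (2024, Table 2) analyze response times on 29 items, each measuring one of four content skills and one of three cognitive skills. They fit the additive model
$$\log Y_j\mid\mathbf A=\alpha\ \sim\ N\Big(\beta_{j0}+\sum_{k\in\mathrm{pa}(j)}\beta_{jk}\alpha_k,\ \sigma_j^2\Big).$$
The design has no pure item, so it contains neither an identity submatrix nor a triangular block. Their guarantee for it is generic identifiability within the parametric family.

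In this design, Number, Algebra, and Geometry each occur with all three cognitive skills. Data and Probability occurs with Applying and Reasoning. Every skill thus occurs with at least two different partners, which gives (2).

By Theorem 4(b), the model is identifiable whenever $\mathbf p$ is positive and the two main effects of each item are positive and unequal. This holds at every such parameter and against all nonparametric competitors with the same $\mathbf Q$.

## 5 Discussion

The test length needed to identify a general-response CDM depends on the response distributions. Unbounded likelihood ratios exclude competing models that linear algebra alone would allow. For the three classes in Corollary 2, this leads to exact design conditions.

Three questions remain. *First*, R2 and R3 use behavior far in the tails, and we prove no estimation rates. Nonparametric estimation from the shortest tests may be difficult. *Second*, we assume that $\mathbf Q$ is known, and the conditions for recovering it may be stronger. *Third*, we do not characterize the $\mathbf Q$-matrices that identify all monotone binary CDMs. Theorem 3 shows that the answer differs from the DINA conditions.

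## Supplementary Material

Throughout, bars denote a competing model with the same law $T$.

### S.1 Preliminaries

We use three elementary facts.

**(F1)** If $P$ is not in the span of finite measures $G_1,\dots,G_n$, then some bounded measurable $f$ has $\int f\,dP=1$ and $\int f\,dG_i=0$ for all $i$.

Indeed, every linear relation among $P,G_1,\dots,G_n$ has first coefficient zero. So $(1,0,\dots,0)$ lies in the span of the vectors $(P(S),G_1(S),\dots,G_n(S))$, where $S$ ranges over measurable sets. Taking products of such functions shows that tensor products of linearly independent families are linearly independent.

**(F2)** If $xP+x'P'$ is a nonnegative measure and $P\not\lesssim P'$, then $x\ge0$. Otherwise $|x|P\le x'P'$.

**(F3)** Let $N$ be an invertible $2\times2$ matrix with unit row sums. Suppose that each column of $N^{-1}$ contains a zero, or that $N$ and $N^{-1}$ are both nonnegative. Then $N$ has one nonzero entry in each row and column, so it is a permutation matrix.

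For complete $\mathbf Q$, put $F_\alpha=p_\alpha\bigotimes_{j>K}P_{j,\alpha}$, and define $\bar F_\beta$ likewise.

**Lemma 1.** *Let $\mathbf Q$ be complete, and suppose that every attribute influences some item $j>K$. Then there are invertible $2\times2$ matrices $N_k$ with unit row sums such that*
$$\bar P_{k,b}=\sum_{u=0}^1N_k(b,u)P_{k,u},\qquad F_\alpha=\sum_\beta\Big(\prod_kN_k(\beta_k,\alpha_k)\Big)\bar F_\beta. \tag{S1}$$
*If every $N_k$ is a permutation matrix, the two models agree up to sign flips.*

*Proof.* Fix $k$ and write $T=P_{k,0}\otimes R_0+P_{k,1}\otimes R_1$, where $R_u=\mathbb P(A_k=u,\mathbf Y_{-k}\in\cdot)$.

Suppose $R_1=cR_0$. Linear independence of the other anchors' product distributions gives $F_{\alpha\oplus e_k}=cF_\alpha$ whenever $\alpha_k=0$. Then $k$ influences no item $j>K$, a contradiction. So $R_0,R_1$ are linearly independent.

By (F1), each $P_{k,u}$ is obtained from $T$ by integrating a function of $\mathbf Y_{-k}$. In the competing model, any such integral lies in $\operatorname{span}\{\bar P_{k,0},\bar P_{k,1}\}$. The two pairs are therefore bases of the same space. This gives $N_k$, and total masses give its row sums.

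Substituting into (1) and comparing coefficients of $\bigotimes_kP_{k,\alpha_k}$ proves the second identity. If all $N_k$ are permutations, sign flips make them identity matrices. Then the anchors agree and $F_\alpha=\bar F_\alpha$, whose masses and marginals give the remaining parameters. ∎

Write $M_k=N_k^{-1}$. For a set $D$ of attributes, let $N_D$ and $M_D$ be the corresponding Kronecker products. By (F2) and (S1),
$$P_{k,u}\not\lesssim P_{k,1-u}\quad\Longrightarrow\quad N_k(0,u)\ge0\ \text{ and }\ N_k(1,u)\ge0. \tag{S2}$$

### S.2 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Each of R1–R3 implies that every attribute in the block influences an item $j>K$. So Lemma 1 applies. We show by induction over the blocks that each $N_k$ is a permutation matrix.

Fix a block $D$ and its profile $a$. After sign flips, we may assume that $N_{D^-}$ is the identity. Put $I=I(D)$, and let $C$ be the set of remaining items $j>K$.

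*Step 1: reduction to the block.* By S and (F1), there is a function $f$ of $\mathbf Y_I$ with
$$\int f\,dP_{I,\alpha}=\mathbb 1\{\alpha_{D^+}=a_{D^+}\}\qquad\text{whenever }\alpha_{D^-}=a_{D^-}.$$
Since $M_{D^+}$ is invertible, we can choose $\gamma$ with $M_{D^+}(a_{D^+},\gamma)\ne0$. Write profiles in the order $(D^-,D,D^+)$. Inverting (S1) in the coordinates $D^+$ gives, for each $u\in\{0,1\}^D$,
$$\sum_wM_{D^+}(w,\gamma)F_{(a_{D^-},u,w)}=\sum_vN_D(v,u)\bar F_{(a_{D^-},v,\gamma)}.$$

Integrate $f$ over $\mathbf Y_I$. On the left, only $w=a_{D^+}$ survives. On the right, the factor $\int f\,d\bar P_{I,(a_{D^-},v,\gamma)}$ does not depend on $v$, because the items in $I$ do not measure $D$. Hence
$$W_u=\sum_vN_D(v,u)\bar W_v,\qquad \bar W_v=\sum_uM_D(u,v)W_u, \tag{S3}$$
where, for one real constant $c$,
$$W_u=p_{(a_{D^-},u,a_{D^+})}P_{C,(a_{D^-},u,a_{D^+})},\qquad \bar W_v=c\,\bar p_{(a_{D^-},v,\gamma)}\bar P_{C,(a_{D^-},v,\gamma)}.$$
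Summing the first identity in (S3) over $u$ and taking masses shows that $c>0$. Thus every $W_u$ and $\bar W_v$ is a positive multiple of a product probability measure. Denote their masses by $m_u$ and $\bar m_v$.

*Step 2: the case R1.* Marginalize (S3) to the two items in R1. For each of them, the factors of $W_0$ and $W_1$ are linearly independent. So the marginal of $x_0W_0+x_1W_1$ has rank two whenever $x_0x_1\ne0$. The marginal of $\bar W_v$ has rank one. Each column of $M_k$ therefore contains a zero, and (F3) applies.

*Step 3: the case R2.* By (S2), $N_l\ge0$ for all $l\in D$. Fix $k\in D$, and take $j$ and $\alpha$ from R2. Let a superscript $j$ denote the marginal on item $j$, and set
$$L_b=\sum_{v:\,v_k=b}\Big(\prod_{l\in D\setminus\{k\}}N_l(v_l,\alpha_l)\Big)\bar W^j_v\ \ge 0,\qquad b=0,1.$$
Inverting the first identity in (S3) in coordinate $k$ gives
$$L_b=\sum_{t=0}^1M_k(t,b)\,W^j_{(t,\alpha_{D\setminus\{k\}})}.$$
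The two measures on the right are positive multiples of a two-sided pair. By (F2), $M_k\ge0$, and (F3) applies.

*Step 4: the case R3.* Rename the levels of the attributes in $D$ so that $a_D=\mathbf 1$. For the two items $j,j'$ in R3, (F1) gives functions $g(Y_j)$ and $g'(Y_{j'})$ whose means under $W_u/m_u$ both equal $\mathbb 1\{u=\mathbf 1\}$. Let $z_v,z'_v$ be their means under $\bar W_v/\bar m_v$.

The functions $g(1-g')$ and $(1-g)g'$ integrate to zero under every $W_u$. By (S3), they do so under every $\bar W_v$. The product form gives
$$z_v(1-z_v')=(1-z_v)z_v'=0,$$
so $z_v=z_v'\in\{0,1\}$.

Integrating $g$ in the second identity of (S3) gives $\bar m_vz_v=m_{\mathbf 1}M_D(\mathbf 1,v)$. Therefore
$$Z:=\{v:z_v=1\}=\prod_{k\in D}Z_k,\qquad Z_k=\{b:M_k(1,b)\ne0\}.$$
Integrating $1-g$ in the first identity gives
$$m_u\mathbb 1\{u\ne\mathbf 1\}=\sum_{v\notin Z}N_D(v,u)\bar m_v. \tag{S4}$$

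Take $u=\mathbf 1$. By (S2), all terms on the right are nonnegative, so they all vanish. Since each column $N_k(\cdot,1)$ is nonzero, its support is contained in $Z_k$.

Next take $u=\mathbf 1-e_k$. The left side of (S4) is positive, so some term on the right is nonzero. That term has $v_l\in Z_l$ for all $l\ne k$, and hence $v_k\notin Z_k$.

Thus $Z_k$ is a singleton, and after a sign flip $Z_k=\{1\}$. Then $N_k(0,1)=0$ and $M_k(1,0)=0$. Since $M_k(1,0)=-N_k(1,0)/\det N_k$, the matrix $N_k$ is diagonal. Its rows sum to one, so it is the identity.

This completes the induction, and Lemma 1 finishes the proof. ∎

**Proof of Corollary 1.** Use singleton blocks in any order, and any profile $a$. For $D=\{k\}$, the set $I(D)$ contains item $K+l$ for every $l\in D^+$. By (F1), a product of functions of these items has conditional mean $\mathbb 1\{\alpha_{D^+}=a_{D^+}\}$. This proves S.

Attribute $k$ influences item $K+k$ at $a$. Condition B, applied to $a$ and $a\oplus e_k$, supplies a second influenced item. So R1 holds. ∎

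### S.3 Proofs of Proposition 1 and Theorem 2

The necessity proofs use the following perturbation. Let item $k$ be a pure item of attribute $k$, and put $U_\alpha=p_\alpha\bigotimes_{j\ne k}P_{j,\alpha}$. For $t\in\{0,1\}$ and small real $\varepsilon$, define
$$\bar P_{k,t}=\frac{P_{k,t}-\varepsilon P_{k,1-t}}{1-\varepsilon},\quad \bar P_{k,1-t}=P_{k,1-t},\quad \bar U_\alpha=\begin{cases}(1-\varepsilon)U_\alpha,&\alpha_k=t,\\ U_\alpha+\varepsilon U_{\alpha\oplus e_k},&\alpha_k=1-t.\end{cases} \tag{S5}$$
Direct substitution gives $\sum_\alpha\bar P_{k,\alpha_k}\otimes\bar U_\alpha=T$.

The measure $\bar P_{k,t}$ is a probability measure if $\varepsilon<0$. It is also one for small $\varepsilon>0$ if $P_{k,1-t}\lesssim P_{k,t}$. For small $|\varepsilon|$, masses stay positive and nonconstant items stay nonconstant.

In each application it remains to check that the $\bar U_\alpha$ are nonnegative product measures obeying $\mathbf Q$. Varying $\varepsilon$ then gives infinitely many models with the same law. There are only finitely many sign flips, so identifiability fails.

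In particular, suppose that $k$ influences no item except this pure item. Then $U_\alpha$ and $U_{\alpha\oplus e_k}$ are proportional, so (S5) with $\varepsilon<0$ proves non-identifiability for every $\mathbf p$. We call this the *one-item case*.

**Proof of Proposition 1.** Lemma 1 applies because $k$ influences item $K+k$. Fix $k$, and let $\mathbf Y'$ collect all responses except $Y_k$ and $Y_{K+k}$. Define
$$W_u=\mathbb P(A_k=u)\,P_{K+k,u}\otimes\mathbb P(\mathbf Y'\in\cdot\mid A_k=u),$$
and define $\bar W_v$ likewise. These measures satisfy (S3) with $D=\{k\}$, if we regard $\mathbf Y'$ as one item.

Since $\mathbf Y'$ contains the other anchors, its conditional law given $A_k$ determines that of $(\mathbf A_{-k},Y_{2K+1},\dots,Y_J)$. Under the first alternative, its two conditional laws therefore differ, and Step 2 of Section S.2 applies. Under the second alternative, Step 3 applies. This proves sufficiency.

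Suppose both alternatives fail for $k$. Then $p_{\alpha\oplus e_k}/p_\alpha$ depends only on $\alpha_k$, and $k$ influences only items $k$ and $K+k$. After possibly exchanging these items, $P_{k,1-t}\lesssim P_{k,t}$ for some $t$.

Apply (S5) with $\varepsilon>0$. Among the factors of $U_\alpha$, only that of item $K+k$ changes. It becomes a mixture of its two distributions, with weights depending only on $\alpha_k$. The resulting model is valid. ∎

**Proof of Theorem 2(a).** Group attributes with equal sets $C_k$ into blocks, and order the blocks by nondecreasing $|C_k|$. Take $a=\mathbf 1$ throughout. Fix a block $D$ with common set $C$.

For $l\in D^+$ we have $|C_l|\ge|C|$ and $C_l\ne C$. Hence some item in $I(D)$ measures $l$. By separation and (F1), every item has a function whose conditional mean is the indicator of being capable of that item. When $\alpha_{D^-}=\mathbf 1$, the product of these functions over $I(D)$ has conditional mean $\mathbb 1\{\alpha_{D^+}=\mathbf 1\}$. This proves S.

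If $|C|=1$, then C2 gives R2. If $|C|\ge2$ and $|D|=1$, separation gives R1. If $|C|\ge2$ and $|D|\ge2$, every item in $C$ measures all of $D$, so separation and C3 give R3. Theorem 1 now applies. ∎

**Proof of Theorem 2(b).** Let $\mathbf p$ be uniform.

*C1 fails.* If attribute $k$ has no pure item, profiles $\mathbf 0$ and $e_k$ have the same distribution on every item. Moving mass between them leaves $T$ unchanged.

*C2 fails.* If $C_k=\emptyset$, we are in the one-item case. Suppose $C_k=\{j\}$. Then (S5) preserves the product form. When $\alpha_k=1-t$, it replaces the distribution of item $j$ by
$$\frac{P_{j,\alpha}+\varepsilon P_{j,\alpha\oplus e_k}}{1+\varepsilon},$$
which depends only on $\alpha_{\mathrm{pa}(j)}$. Since C2 fails, at least one of the following choices is available, and each keeps all measures nonnegative for small $|\varepsilon|$.

- If $P_{k,1-t}\lesssim P_{k,t}$ for some $t$, use that $t$ and $\varepsilon>0$.
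- If $G_j\lesssim H_j$, use $t=0$ and $\varepsilon<0$.
- If $H_j\lesssim G_j$, use $t=1$ and $\varepsilon<0$.

*C3 fails.* Here we adapt the identical-column obstruction of Gu and Xu (2019). Suppose $C_k=C_l$ and $P_{k,1}\lesssim P_{k,0}$. Fix the other attributes and index $F$ by $(\alpha_k,\alpha_l)$. The DINA structure gives $F_{00}=F_{01}=F_{10}$.

Apply (S5) with $t=0$ to attribute $k$, with a small $\varepsilon>0$. Then apply it with $t=0$ to attribute $l$, with parameter $\delta=-\varepsilon/(1+\varepsilon)<0$. Both new anchors are valid. The measures $\bar F_{00},\bar F_{01},\bar F_{10}$ are positive multiples of $F_{00}$, and
$$\bar F_{11}=F_{11}+(\varepsilon+\delta+\varepsilon\delta)F_{00}=F_{11}.$$
All other item distributions are therefore unchanged, and the resulting model is valid. ∎

### S.4 Proof of Theorem 3

*The items.* Arrange the 54 attributes in pairs $(i,+),(i,-)$, with $i\in\mathbb Z_{27}$. Put
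$$E_{(i,+)}=i+\{0,6,11,13\},\qquad E_{(i,-)}=i+\{0,8,9,12\},\qquad B_{(i,\pm)}=E_{(i,\pm)}\setminus\{i\}.$$
The positive differences within the two base sets are $2,5,6,7,11,13$ and $1,3,4,8,9,12$. Together with their negatives, these are distinct modulo 27. Hence
$$|E_k\cap E_l|\le1\qquad(k\ne l). \tag{S6}$$

Represent a profile by its set $S$ of *non-mastered* attributes. Say that $S$ *hits* $i$ if it contains $(i,+)$ or $(i,-)$. In both models, the non-anchor item that omits attribute $k$ has success probability
$$\theta_k(S)=\begin{cases}3/4,&S\subseteq\{k\},\\ 1/4,&S\text{ hits at least two elements of }B_k,\\ 1/2,&\text{otherwise.}\end{cases}$$
This does not depend on whether $k\in S$, and it is nonincreasing in $S$.

In the first model, every anchor has success probability $3/4$ under mastery and $1/2$ under non-mastery. In the second, the mastery probability is again $3/4$. The non-mastery probability is $1/4$ for $(i,+)$ and $7/12$ for $(i,-)$. Both models have the stated monotonicity, and their anchors are not related by sign flips. It remains to find proportions that make their laws equal.

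*Polynomial notation.* Identify $y^S=\prod_{k\in S}y_k$ with the first model's joint anchor distribution at profile $S$, and extend linearly to multilinear polynomials. Put $z_k=y_k-\tau_k$, where $\tau_{(i,\pm)}=\pm1/2$. Then $z^S$ represents $\prod_{k\in S}(1-\tau_k)$ times the second model's anchor distribution at $S$.

Let $\Lambda_S=\bigotimes_k\mathrm{Bernoulli}(\theta_k(S))$. It suffices to find positive numbers $\pi_S,\bar\pi_S$ with
$$\sum_S\pi_S\,y^S\Lambda_S=\sum_S\bar\pi_S\,z^S\Lambda_S. \tag{S7}$$
Dividing both sides by their common mass then gives the two models.

*The proportions.* Substituting $y_{i\pm}=z_{i\pm}\pm1/2$ shows that
$$w_i:=2y_{i+}+y_{i-}+2y_{i+}y_{i-}=z_{i+}+2z_{i-}+2z_{i+}z_{i-}.$$
Set $(a_k,\bar a_k)=(1,\tfrac12)$ for $k=(i,+)$ and $(a_k,\bar a_k)=(\tfrac12,1)$ for $k=(i,-)$. Let $\ell_k=a_ky_k-\bar a_kz_k$.

The polynomial $\mathrm{maj}(x)=x_1x_2+x_1x_3+x_2x_3-2x_1x_2x_3$ satisfies $\mathrm{maj}(x)+\mathrm{maj}(\mathbf 1-x)=1$. Since $1-2y_{b+}=-2z_{b+}$, the polynomials
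$$r_k=\mathrm{maj}\big((2y_{b+})_{b\in B_k}\big),\qquad \bar r_k=\mathrm{maj}\big((-2z_{b+})_{b\in B_k}\big)$$
satisfy $r_k+\bar r_k=1$.

Let $\Omega=\sum_{I\subseteq\mathbb Z_{27},\,|I|\ge2}\prod_{i\in I}w_i$. For a constant $L$, define
$$\sum_S\pi_Sy^S=1+\Big[\sum_ka_ky_k+2\sum_iy_{i+}y_{i-}\Big]+L\Omega+\sum_k\ell_kr_k,$$
$$\sum_S\bar\pi_Sz^S=1+\Big[\sum_k\bar a_kz_k+2\sum_iz_{i+}z_{i-}\Big]+L\Omega-\sum_k\ell_k\bar r_k.$$
These polynomials are multilinear because $i\notin B_{(i,\pm)}$.

In either set of variables, $\Omega$ has a positive coefficient on every monomial that hits at least two pairs, and on no other monomial. The last sums contain only such monomials. So all $\pi_S$ and $\bar\pi_S$ are positive for large $L$.

*Verification of (S7).* We compare the four groups of terms. The constant terms both contribute $\Lambda_\emptyset$. If $S$ hits at least two pairs, $\Lambda_S$ depends only on which pairs it hits. Hence the two terms $L\Omega$ also contribute equally.

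Let $\Gamma$ be the product measure with all success probabilities $1/2$. Let $\Gamma_k$ be the same measure with the $k$th probability changed to $1/4$. Then
$$\Lambda_{\{k\}}=2\Gamma-\Gamma_k,\qquad\Lambda_{\{(i,+),(i,-)\}}=\Gamma.$$
The two bracketed terms therefore contribute
$$\sum_iw_i\Gamma-\sum_ka_ky_k\Gamma_k\qquad\text{and}\qquad\sum_iw_i\Gamma-\sum_k\bar a_kz_k\Gamma_k.$$
Their difference is $-\sum_k\ell_k\Gamma_k$.

Finally, consider a $y$-monomial of $\ell_kr_k$ or a $z$-monomial of $\ell_k\bar r_k$. Its set $S$ hits only elements of $E_k$, including at least two elements of $B_k$. By (S6), $\Lambda_S=\Gamma_k$. The last sums thus contribute the difference
$$\sum_k\ell_k(r_k+\bar r_k)\Gamma_k=\sum_k\ell_k\Gamma_k.$$
The two differences cancel, which proves (S7). ∎

### S.5 Proofs of Theorem 4 and Corollary 2

We may assume that the responses themselves are Normal. Normal densities with a common variance and distinct means are linearly independent, as one sees by letting the argument tend to infinity.

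**Proof of Theorem 4(a).** For sufficiency, apply Theorem 1 with the single block $D=[K]$. Condition S is vacuous, and Example 2 gives R2. Necessity is the one-item case of Section S.3. ∎

**Proof of Theorem 4(b), necessity.** If some attribute $k$ is unmeasured, we can move mass between $\alpha$ and $\alpha\oplus e_k$. Assume from now on that all attributes are measured.

Suppose $\mathrm{ch}(k)\subseteq\mathrm{ch}(l)$ with $k\ne l$. Relabel the profiles by the map $\alpha\mapsto\alpha\oplus\alpha_le_k$. This preserves $T$ and the $\mathbf Q$-matrix constraints. Distinct profiles have distinct mean vectors, and this map is not a sign flip, so identifiability fails.

If there is no such inclusion but $\mathrm{ch}(k)=\{j\}$, then item $j$ is pure. This is the one-item case. ∎

**Proof of Theorem 4(b), sufficiency.** Assume (2).

*Step 1: a common basis.* Let $V_j$ be the span of the $2^{|\mathrm{pa}(j)|}$ distributions of item $j$. Their products form a basis of $\bigotimes_jV_j$, indexed by arrays $c=(c_j)_j$ with $c_j\in\{0,1\}^{\mathrm{pa}(j)}$. The law $T$ has coefficient $p_\alpha$ at $c(\alpha)=(\alpha_{\mathrm{pa}(j)})_j$ and zero elsewhere.

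Every attribute has two items, so $c(\alpha)$ still determines $\alpha$ after any one item is deleted. Hence, in the expansion $T=\sum_uP_{j,u}\otimes R_u$ over configurations $u$ of $\mathrm{pa}(j)$, the $R_u$ are linearly independent. As in Lemma 1, $V_j$ lies in the span of the competing distributions $\bar P_{j,b}$. There are only $2^{|\mathrm{pa}(j)|}$ of these, so they form a basis of $V_j$.

Fix $k$, and put
$$T_k=\sum_{\beta:\,\beta_k=1}\bar p_\beta\bigotimes_j\bar P_{j,\beta},\qquad\text{so that}\qquad 0\le T_k\le T.$$
For $j\in\mathrm{ch}(k)$, let $X_j$ be the projection on $V_j$ that fixes $\bar P_{j,b}$ if $b_k=1$ and annihilates it otherwise. Applying $X_j$ to the $j$th factor of $T$ gives $T_k$.

Write $X_j$ as a matrix in the true basis. For *each* $j\in\mathrm{ch}(k)$, the coefficient of $c$ in $T_k$ is
$$\begin{cases}X_j(c_j,\alpha_{\mathrm{pa}(j)})\,p_\alpha,&\text{if }c\text{ agrees with }c(\alpha)\text{ outside item }j,\\ 0,&\text{if there is no such }\alpha.\end{cases} \tag{S8}$$

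*Step 2: the possible nonzero coefficients.* Suppose $c$ has a nonzero coefficient. For $l\ne k$, apply (S8) with some $j\in\mathrm{ch}(k)\setminus\mathrm{ch}(l)$. This shows that all items measuring $l$ assign it the same value in $c$.

If $|\mathrm{ch}(k)|\ge3$, any two items measuring $k$ also agree on $k$, because we can apply (S8) with a third. So $c=c(\alpha)$ for some $\alpha$.

The only other possibility is that $\mathrm{ch}(k)=\{j,j'\}$ and $c=c^*(\alpha)$, where $c^*(\alpha)$ is $c(\alpha)$ with attribute $k$ reversed in item $j$ alone.

*Step 3: nonnegativity excludes $c^*(\alpha)$.* By (2), $\mathrm{pa}(j)\cap\mathrm{pa}(j')=\{k\}$. By (S8), the coefficient of $c^*(\alpha)$ equals both
$$X_j\big((\alpha\oplus e_k)_{\mathrm{pa}(j)},\alpha_{\mathrm{pa}(j)}\big)p_\alpha\quad\text{and}\quad X_{j'}\big(\alpha_{\mathrm{pa}(j')},(\alpha\oplus e_k)_{\mathrm{pa}(j')}\big)p_{\alpha\oplus e_k}.$$
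Whether it vanishes is thus determined by $\alpha_{\mathrm{pa}(j)}$, and also by $\alpha_{\mathrm{pa}(j')}$. It is therefore determined by $\alpha_k$ alone.

Consider the profiles that equal one on $\mathrm{pa}(j)\setminus\{k\}$ and zero on $\mathrm{pa}(j')$. In the $(j,j')$ marginal of $T_k$, the coefficient of $P_{j,\mathbf 1}\otimes P_{j',\mathbf 0}$ is $X_j(\mathbf 1,\mathbf 1-e_k)$ times the total probability of these profiles. The marginal of $T$ has no such term.

This term combines the largest mean of item $j$ with the smallest mean of item $j'$. Along $(y,-y)$ with $y\to\infty$, its density divided by that of any other basis product tends to infinity. Since $0\le T_k\le T$ and the densities are continuous, its coefficient is zero.

This handles $\alpha_k=0$. For $\alpha_k=1$, use $P_{j,\mathbf 0}\otimes P_{j',\mathbf 1}$ and the direction $(-y,y)$.

*Step 4: conclusion.* Only the arrays $c(\alpha)$ can now have nonzero coefficients in $T_k$. By (S8), every $X_j$ is diagonal. Its diagonal entry $x(\alpha)$ at $\alpha_{\mathrm{pa}(j)}$ is the same for all $j\in\mathrm{ch}(k)$.

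For each $l\ne k$, some item in $\mathrm{ch}(k)$ omits $l$. So $x(\alpha)$ depends only on $\alpha_k$. Since $X_j$ is a projection other than zero or the identity, $x(\alpha)$ equals $\alpha_k$ or $1-\alpha_k$. A sign flip makes it $\alpha_k$.

Do this for every $k$. Then $\bar P_{j,b}$ lies in a joint eigenspace of the projections on $V_j$, and that eigenspace is spanned by $P_{j,b}$. Both measures have mass one, so they are equal. Comparing coefficients in $T$ gives $\bar{\mathbf p}=\mathbf p$. ∎

**Proof of Corollary 2.** For $\mathcal N$, sufficiency follows from Theorem 4(a).

In $\mathcal P$, Example 3 shows that all items are separated, no anchor is two-sided, and C3 always holds. In $\mathcal B$, no pair is two-sided, and C3 holds exactly when the sets $C_k$ are distinct. For these two classes, C1–C3 therefore reduce to the stated conditions, and Theorem 2(a) gives sufficiency.

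Each class contains DINA models for every $\mathbf Q$, so Theorem 2(b) gives necessity in all three cases.

For the test lengths, $\mathbf Q^*$ needs at least one row for $\mathcal N$ and two for $\mathcal P$, and all-one rows attain these bounds. For $\mathcal B$ with $m$ non-anchor items, the $C_k$ must be distinct subsets of size at least two. There are exactly $2^m-m-1$ such subsets. ∎
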